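\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\HEI}{\mathrm{HEI}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asymptotic optimality of hierarchical expected improvement for smooth Mat\'ern processes with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expected improvement (EI) is a one-step approximation to an intractable dynamic program. We show that for the hierarchical EI (HEI) of \cite{chen}, this approximation can be asymptotically free. The objective is observed without noise on $[0,1]^d$ and follows a hierarchical Gaussian process model with unknown variance. Its correlation is Mat\'ern with smoothness $\nu>2$, either separable (put $\alpha=\nu$) or radial with $\nu>d/2$ (put $\alpha=\nu/d$). For known length-scales, we prove that the least expected number of evaluations with which any sequential policy reaches expected regret $\epsilon$ is
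\[
\frac{1+o(1)}{\alpha-1/2}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad \epsilon\to0 .
\]
HEI, stopped when its maximum falls below a tolerance, attains this value including the constant. In the separable case the tolerance is lowered on unusually long runs. In contrast, EI with a maximum likelihood variance needs at least $\{\log(1/\epsilon)\}^{1+1/(2\alpha)-o(1)}$ evaluations, whichever constant tolerance is used to stop it. When $\alpha>2$, HEI with bounded plug-in length-scales and a decreasing tolerance attains the same optimal sample size in probability.
\end{abstract}

\noindent{\it Keywords:} Asymptotic Efficiency, Bayesian Optimization, Gaussian Process, Hierarchical Modeling, Optimal Stopping, Sequential Design.

\section{Introduction}

Bayesian optimization (BO) treats the problem
\[
\min_{x\in\Omega}f(x)
\]
as one of sequential decision making. The expensive function $f$ receives a prior, and the experimenter decides after each run where to evaluate next and whether to stop. The best such policy solves a dynamic program which is out of computational reach. The expected improvement (EI) method \citep{mockus,jones} looks only one step ahead. It evaluates $f$ where the expected gain is largest, and stops once this gain is below a tolerance.

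EI is often described as too greedy. With a maximum likelihood estimate of the Gaussian process (GP) variance, it can miss the global minimum altogether \citep{bull}. In noisy selection among finitely many alternatives, its allocation of samples is far from optimal \citep{ryzhov,qin}. To obtain more exploration, \cite{chen} integrated out the trend and the variance, building on \cite{handcock} and \cite{benassi}. Their hierarchical EI (HEI) is a closed-form Student-$t$ criterion which performs well in their experiments. They also proved worst-case convergence rates, but stressed that such rates cannot explain this performance, because a non-adaptive space-filling design is already minimax.

The natural benchmark for a Bayesian method is the best policy under its own model. This suggests two questions. How many evaluations does HEI waste by looking only one step ahead? And does integrating out the variance achieve anything that plugging in a consistent estimate does not?

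We answer both questions in the high-accuracy limit, for noiseless evaluations on a cube and Mat\'ern correlations of smoothness $\nu>2$. The correlation may be separable, in which case we put $\alpha=\nu$, or radial with $\nu>d/2$, in which case $\alpha=\nu/d$. Define
\begin{equation}\label{eq:T}
T(\epsilon)=\frac{1}{\alpha-1/2}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\end{equation}
We first show that every policy with expected regret $\epsilon$ needs $(1-o(1))T(\epsilon)$ evaluations, however far it looks ahead. We then show that, for known length-scales, HEI with a tolerance stopping rule uses $(1+o(1))T(\epsilon)$ evaluations on average. Its efficiency relative to the full dynamic program therefore tends to one. Plug-in EI, stopped at any constant tolerance, has efficiency tending to zero. Finally, when $\alpha>2$, the length-scales may be re-estimated at every step within fixed bounds. With a decreasing tolerance, the sample size of HEI is then still $(1+o(1))T(\epsilon)$ in probability. For the separable Mat\'ern-$5/2$ correlation, a common default for computer experiments \citep{roustant}, all of these results apply in every fixed dimension, and the constant in \eqref{eq:T} is $1/2$.

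Section~\ref{sec:back} describes the model and reviews earlier results. Section~\ref{sec:stop} specifies the stopping rule. Section~\ref{sec:opt} presents the optimality theorems, and Section~\ref{sec:comp} compares HEI with other methods. Section~\ref{sec:conc} concludes. The main proofs are in the Appendix.

\section{Background and Motivation}\label{sec:back}

\subsection{Hierarchical Gaussian Process Modeling}

Consider the universal kriging model with hierarchical priors
\begin{equation}\label{eq:model}
[f\mid\beta,\sigma^2]\sim\mathrm{GP}\big(p(\cdot)^\top\beta,\ \sigma^2K_\theta\big),\qquad[\beta]\propto1,\qquad[\sigma^2]\sim\mathrm{IG}(a,b),
\end{equation}
where $p$ is a vector of $q$ polynomials and $a,b>0$. Let $M_\nu$ be the Mat\'ern correlation function, and let $\theta\in(0,\infty)^d$ be the length-scales.

\begin{assumption}\label{ass:K}
The domain is $\Omega=[0,1]^d$, the smoothness satisfies $\nu>2$, and one of the following holds.
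\begin{itemize}
\item Radial case: $K_\theta(x,z)=M_\nu\big(\{\sum_j(x_j-z_j)^2/\theta_j^2\}^{1/2}\big)$ and $\nu>d/2$. Put $\alpha=\nu/d$ and $d_*=1$.
\item Separable case: $K_\theta(x,z)=\prod_jM_\nu(|x_j-z_j|/\theta_j)$. Put $\alpha=\nu$ and $d_*=d$.
\end{itemize}
\end{assumption}

Let $\cD_n=\{(x_i,y_i)\}_{i\le n}$, with $y_i=f(x_i)$. Write $\hat f_n$ for the universal kriging predictor, $\sigma^2s_n^2$ for its variance, and $Q_n$ for the generalized least squares residual sum of squares. The maximum likelihood estimator of $\sigma^2$ is $\hat\sigma_n^2=Q_n/n$. With $k_n=2a+n-q$ and $\bar\sigma_n^2=(2b+Q_n)/k_n$, we have \citep[Chapter 4]{santner}
\begin{equation}\label{eq:post}
[\sigma^2\mid\cD_n]\sim\mathrm{IG}(k_n/2,\ b+Q_n/2),\qquad[f(x)\mid\cD_n]\sim\hat f_n(x)+\bar\sigma_ns_n(x)\,t_{k_n},
\end{equation}
where $t_k$ is a Student variable with $k$ degrees of freedom. The prior on $\beta$ is improper, so we start from an initial design.

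\begin{assumption}\label{ass:init}
The initial data $\cD_{n_0}$ are fixed. They consist of $n_0\ge q+3$ distinct points, with a model matrix of rank $q$ and with $Q_{n_0}>0$. The objective $f$ is distributed according to the posterior of \eqref{eq:model} given $\cD_{n_0}$.
\end{assumption}

We write $\PP,\EE$ for this distribution, and $\PP_\sigma,\EE_\sigma$ when we also condition on $\sigma$. A \emph{policy} chooses points sequentially, possibly at random, stops after an almost surely finite total number $\tau$ of evaluations, and returns a point $\hat x$. It may use $\theta$, $\nu$, $a$ and $b$, but it does not observe $\sigma$. Its \emph{regret} is $f(\hat x)-\min_\Omega f$. Our benchmark is
\[
N^*(\epsilon)=\inf\Big\{\EE\tau:\ \text{policies with }\ \EE\big[f(\hat x)-\min_\Omega f\big]\le\epsilon\Big\}.
\]

\subsection{Expected Improvement}

Put $y_n^*=\min_{i\le n}y_i$, $r_n=y_n^*-\min_\Omega f$ and $I_n(x)=y_n^*-\hat f_n(x)$. The plug-in and hierarchical criteria are
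\[
\EI_n(x)=\EE_\xi\big(I_n(x)+\hat\sigma_ns_n(x)\xi\big)_+,\qquad
\HEI_n(x)=\EE_t\big(I_n(x)+\tilde\sigma_ns_n(x)t_{k_n}\big)_+ .
\]
Here $\xi$ is standard normal, and $\tilde\sigma_n^2=(2b+2\kappa n+Q_n)/k_n$ for a fixed $\kappa\ge0$. Both expectations have closed forms. For $\kappa=0$, $\HEI_n$ is the exact posterior expected improvement. For $\kappa>0$, it uses a data-size-dependent scale hyperparameter of order $n$, as in the convergence theorems of \cite{chen}. Our results hold for every $\kappa\ge0$. We assume throughout that criteria are maximized exactly, with any measurable rule for ties.

\subsection{Existing results and limitations}

For objectives in the reproducing kernel Hilbert space (RKHS) of a radial Mat\'ern kernel, \cite{bull} identified the minimax rate $n^{-\nu/d}$. \cite{chen} stated this rate for HEI under a stability condition on the design, and \cite{petit} proved it for EI with a fixed prior. The RKHS has probability zero under the model, so these results do not determine $N^*$.

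For objectives drawn from a fixed GP, \cite{vazquez} proved that EI is consistent. \cite{freitas} obtained regret $\exp\{-\Omega(n/(\log n)^{d/4})\}$ with a branch-and-bound method, and \cite{tran} obtained a rate of the form $n^{-\sqrt n}$ with a partitioning method when $\nu>4+d/2$. These are upper bounds for other algorithms, with a known covariance.

Regret-based stopping rules were developed by \cite{wilson} and \cite{wang}. The closest work to our formulation is \cite{xie}. They showed that EI with its tolerance equal to the evaluation cost $c$ is no worse than stopping immediately, and that it uses $O(1/c)$ evaluations on average. Asymptotic optimality with the exact constant is the classical standard in sequential design \citep{chernoff}, and has been reached for bandits with finitely many arms \citep{garivier}. Our aim is a result of that kind for HEI on a continuous domain.

\section{Hierarchical Expected Improvement with a Stopping Rule}\label{sec:stop}

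\subsection{What a Small Expected Improvement Certifies}

The gain from one more evaluation is less than the gain from finding the minimum. In symbols,
\begin{equation}\label{eq:ebar}
\bar e_n:=\max_{x\in\Omega}\EE\big[(y_n^*-f(x))_+\mid\cD_n\big]\le\EE[r_n\mid\cD_n].
\end{equation}
A stopping rule needs a converse. From now on, $c$ is a small positive number and $L=\log(1/c)$.

\begin{proposition}\label{prop:cert}
Suppose Assumptions \ref{ass:K} and \ref{ass:init} hold. There is a constant $C$ such that, for every policy and all sufficiently small $c$,
\[
\EE r_\tau\le CL^C\,\EE\big[\min(\tau^{d_*},c^{-d})\,\bar e_\tau\big]+Cc .
\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:cert}. The factor $c^{-d}$ comes from a union bound over a lattice. Used alone, it would cost a constant factor in sample size. The alternative factor $\tau^{d_*}$ is what allows a sharp result.

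\subsection{Algorithm Statement}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (HEI with tolerances $c_n$). For $n=n_0,n_0+1,\ldots$:
\begin{enumerate}
\item Find a maximizer $x_{n+1}$ of $\HEI_n$ over $\Omega$.
\item If $\HEI_n(x_{n+1})\le c_n$, set $\tau=n$ and return the best observed point.
\item Otherwise, evaluate $f(x_{n+1})$ and continue.
\end{enumerate}}}
\end{center}
For known length-scales we take
\begin{equation}\label{eq:tol}
c_n=c\quad\text{(radial case)},\qquad
c_n=\begin{cases}c,&n<L,\\ c^{d+1},&n\ge L\end{cases}\quad\text{(separable case)}.
\end{equation}
The first choice is the usual EI stopping rule. The second adds a safeguard for long runs. By Theorem~\ref{thm:hei} below, the probability of reaching the safeguard tends to zero.

\section{Optimality Analysis}\label{sec:opt}

We begin with a lower bound for all policies.

\begin{theorem}\label{thm:low}
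Suppose Assumptions \ref{ass:K} and \ref{ass:init} hold. For every $\eta\in(0,1)$ and $\sigma>0$,
\[
\lim_{\epsilon\to0}\ \sup\ \PP_\sigma\big\{\tau\le(1-\eta)T(\epsilon)\big\}=0,
\]
where the supremum is over all policies whose expected regret under $\PP$ is at most $\epsilon$. The same limit holds with $\PP$ in place of $\PP_\sigma$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:low}. Its idea is as follows. Any $n$ points leave a location where $s_n$ is at least of order $n^{-\alpha}$. If $\sigma$ were as large as $n^{\alpha-1/2}$, a deviation of about $\sqrt n$ standard errors would hide a better minimum there. This costs only $e^{-O(n)}$ in probability. Each evaluation reduces the likelihood of such a $\sigma$ by a factor of about $n^{\alpha-1/2}$, wherever the evaluation is made. The posterior regret therefore stays above roughly $n^{-(\alpha-1/2)n}$. A related effect of unknown variances is familiar from normal bandits \citep{burnetas}.

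The bound is not peculiar to the inverse-Gamma prior. If a policy has expected regret at most $\epsilon\sigma$ under every $\PP_\sigma$, then its expected regret under $\PP$ is $O(\epsilon)$. It is thus subject to Theorem~\ref{thm:low} at every $\sigma$.

Our main result is that HEI meets this bound.

\begin{theorem}\label{thm:hei}
Suppose Assumptions \ref{ass:K} and \ref{ass:init} hold. Run Algorithm 1 with the true $\theta$ and the tolerances \eqref{eq:tol}. Then, for a constant $C$ and as $c\to0$,
\[
\EE r_\tau\le CcL^C,\qquad\frac{\EE\tau}{T(c)}\to1,\qquad\frac{\tau}{T(c)}\to1\ \text{ in probability}.
\]
Consequently,
\[
\lim_{\epsilon\to0}\frac{N^*(\epsilon)}{T(\epsilon)}=1\qquad\text{and}\qquad\lim_{c\to0}\frac{\EE\tau}{N^*(\EE r_\tau)}=1 .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:hei}. No condition is imposed on the design that HEI generates. The key observation is that a query with small predictive variance is likely to be close to a critical point of $f$, since otherwise a short step downhill would have a larger expected improvement. At each spatial scale, the expected number of cubes containing such points is bounded. Because $\nu>2$, the queries in these cubes can be counted using only $O(\log L)$ scales. Local refinement is therefore cheap, and almost the whole budget is accounted for by the obstruction in Theorem~\ref{thm:low}.

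Theorem~\ref{thm:hei} also solves, to first order, the Bayes problem in which each evaluation has a price.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{thm:hei}, let $V(\lambda)$ be the infimum of $\EE[f(\hat x)-\min_\Omega f+\lambda\tau]$ over all policies. Then $V(\lambda)\sim\lambda T(\lambda)$ as $\lambda\to0$. Algorithm 1 with $c=\lambda\exp\{-\sqrt{\log(1/\lambda)}\}$ has risk $(1+o(1))V(\lambda)$.
\end{corollary}
\begin{proof}
This choice gives $\EE r_\tau=o(\lambda)$ and $\EE\tau\sim T(\lambda)$. Any policy with smaller risk has expected regret at most $2\lambda T(\lambda)$ for small $\lambda$. Now apply Theorem~\ref{thm:low}, noting that $T(2\lambda T(\lambda))\sim T(\lambda)$.
\end{proof}

In the algorithm of \cite{chen}, the length-scales are refitted at each step by maximum a posteriori (MAP) estimation. The next theorem covers this sampling rule. Its condition $\alpha>2$ always holds in the separable case.

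\begin{theorem}\label{thm:map}
Suppose Assumptions \ref{ass:K} and \ref{ass:init} hold with $\alpha>2$. Let $\Theta\subset(0,\infty)^d$ be a compact box containing the true $\theta$. Run Algorithm 1 with $c_n=c(\log n)^{-n}$, computing $\HEI_n$ from arbitrary estimates $\tilde\theta_n\in\Theta$ based on $\cD_n$. Then $\tau$ is almost surely finite and, for a constant $C$ and as $c\to0$,
\[
\EE r_\tau\le CcL^C,\qquad\frac{\tau}{T(c)}\to1\ \text{ in probability}.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:map}. Theorem~\ref{thm:low} applies even to policies that know $\theta$. Hence, in the sense of convergence in probability, neither integrating over $\theta$ nor looking further ahead can save a fixed fraction of the evaluations. We do not prove convergence of $\EE\tau/T(c)$ in this setting.

The points chosen by HEI do not depend on the tolerance, so the theorems also give a rate for a fixed budget.

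\begin{corollary}
In the setting of Theorem~\ref{thm:hei} or Theorem~\ref{thm:map}, run HEI without stopping. For every $\eta\in(0,1)$,
\[
\PP\big\{r_n\le n^{-(1-\eta)(\alpha-1/2)n}\big\}\to1\qquad\text{as }n\to\infty .
\]
\end{corollary}
\begin{proof}
Take $c=n^{-(1-\eta/2)(\alpha-1/2)n}$. Then $T(c)\sim(1-\eta/2)n$, so $r_n\le r_\tau$ with probability tending to one. Apply Markov's inequality to $r_\tau$.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:comp}

Under the model, $\hat\sigma_n$ is consistent along every adaptive design. One might therefore expect plug-in EI to be as efficient as HEI. It is not.

\begin{theorem}\label{thm:ei}
Suppose Assumptions \ref{ass:K} and \ref{ass:init} hold. Run Algorithm 1 with $\EI_n$ in place of $\HEI_n$, with the true $\theta$ and with $c_n\equiv c$. Then, for a constant $C$ and as $c\to0$,
\[
\EE\tau\ge C^{-1}L^{1/(2\alpha)},\qquad\EE r_\tau\ge\exp\big\{-L^{1/(2\alpha+1)+o(1)}\big\}.
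\]
Consequently, any choice $c=c(\epsilon)$ which achieves $\EE r_\tau\le\epsilon$ has
\[
\EE\tau\ge\{\log(1/\epsilon)\}^{1+1/(2\alpha)-o(1)},\qquad\text{so that}\qquad\EE\tau/N^*(\epsilon)\to\infty .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:ei}. Plug-in EI stops far too early on the rare runs in which the residuals are small. Lowering the tolerance enough to protect these runs makes typical runs too long. The theorem concerns the use of $\EI_n$ for both sampling and stopping. It does not assert that the points chosen by $\EI_n$ would be inefficient under a different stopping rule.

The benchmark $N^*$ also separates HEI from space-filling designs, which the minimax rate does not. Consider a predetermined sequence of points, with any stopping rule and with the best observed point returned. For some $M$, there is positive probability that the $C^2$ norm of $f$ is at most $M$ and that $f\ge\min_\Omega f+1/M$ outside $[1/M,1-1/M]^d$. On this event and for small $t$, the inequality $r_n\le t$ forces $|\nabla f(x_i)|\le C\sqrt t$ for some $i\le n$. The gradient has a uniformly bounded density (see the proof of Lemma~\ref{lem:crit}), so this has probability at most $Cnt^{d/2}$. Applying Markov's inequality to $r_\tau$ and $\tau$, we find that expected regret $\epsilon$ requires $\EE\tau\ge\epsilon^{-d/2}/C$.

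Finally, the order of $T(\epsilon)$ is due to the unknown variance. If $\sigma$ were known, Lemma~\ref{lem:main} with tolerance of order $\epsilon^{d+1}$, combined with \eqref{eq:lattice}, would give expected regret $\epsilon$ after $\{\log(1/\epsilon)\}^{1/(2\alpha)+o(1)}$ evaluations on average. This is of smaller order than $T(\epsilon)$.

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{ass:K} and \ref{ass:init} and with known length-scales, we have found the first-order sample size of optimal Bayesian optimization with unknown variance. The closed-form, one-step HEI policy attains it, while plug-in EI with a constant tolerance does not. For $\alpha>2$, the length-scales can be plugged in at no first-order cost in probability.

The results assume a correctly specified model and exact computation. They are asymptotic in fixed dimension, and the error terms decay slowly, so \eqref{eq:T} should not be used as a formula for small budgets. We have not treated $\nu\le2$, or radial kernels with $\nu\le d/2$. It would also be of interest to prove Theorem~\ref{thm:map} in expectation and for all $\alpha>1/2$.

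\appendix
\section{Proofs}

\subsection{Preliminaries}

Fix $\gamma\in(1/2,\alpha)$ and $\mu\in(2,\nu)$. Constants $C$ may change from line to line. They may depend on the model, the initial data, $\kappa$, $\gamma$ and $\mu$. Unless stated otherwise, they do not depend on $\sigma$, $c$, $n$ or the policy. We write $\|g\|$ for the largest supremum norm on $\Omega$ of a partial derivative of $g$ of order at most two.

Repeated evaluations can be deleted, so we assume that design points are distinct. This is automatic for EI and HEI, which vanish at design points and are positive elsewhere. We let sampling continue after $\tau$, so that $\cD_n$ is defined for all $n$. Any independent random seed is included in $\cD_n$.

\paragraph{Kriging geometry.}
We use the following standard facts \citep{wendland,santner}. The RKHS $\cH$ of $K_\theta$ on $\Omega$ is the Sobolev space $H^{\nu+d/2}(\Omega)$ in the radial case, and the $d$-fold tensor product of $H^{\nu+1/2}[0,1]$ in the separable case. The norms are equivalent, uniformly for $\theta$ in a compact box. The space $\cH$ contains all smooth functions, and $x\mapsto K_x:=K_\theta(x,\cdot)$ is a $C^2$ map into $\cH$.

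Put $|g|_\theta=\inf_\beta\|g-p^\top\beta\|_\cH$ and $\cH_n=\{g\in\cH:g(x_i)=0,\ i\le n\}$. By the rank condition, $|\cdot|_\theta$ is a Hilbert norm on $\cH_{n_0}$, equivalent to $\|\cdot\|_\cH$. The predictor $\hat f_n$ is the interpolant of least seminorm, and $Q_n=|\hat f_n|_\theta^2$. Let $u_n(x)$ represent evaluation at $x$ in $(\cH_n,|\cdot|_\theta)$. Given $\cD_n$ and $\sigma$, the process $f$ is Gaussian with mean $\hat f_n$ and covariance $\sigma^2\langle u_n(x),u_n(z)\rangle$. In particular,
\[
s_n(x)=|u_n(x)|_\theta=\sup\{g(x):g\in\cH_n,\ |g|_\theta\le1\}.
\]
The vector $u_n(x)$ is the image of $K_x$ under the adjoint of the inclusion $\cH_n\to\cH$. This adjoint has norm at most $C$ and annihilates $K_{x_1},\ldots,K_{x_n}$. Hence the derivatives of $u_n$ up to order two are bounded by $C$, and
\begin{equation}\label{eq:dist}
s_n(x)\le C\,\mathrm{dist}\big(K_x,\mathrm{span}\{K_{x_i}:i\le n\}\big).
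\end{equation}

Let $\Gamma_n$ be the design in the radial case, and the Cartesian product of its coordinate projections in the separable case. Then $|\Gamma_n|\le n^{d_*}$. Let $\rho_n(x)$ be the $\ell^\infty$ distance from $x$ to $\Gamma_n$. There is a smooth bump of height one at $x$ and radius $\rho_n(x)$ which vanishes on the design. In the separable case, we take it to depend only on a coordinate that realizes this distance. Its norm is at most $C\rho_n(x)^{-\nu}$ by scaling. Therefore
\begin{equation}\label{eq:slow}
s_n(x)\ge\rho_n(x)^\nu/C,\qquad\max_xs_n(x)\ge n^{-\alpha}/C .
\end{equation}

\paragraph{Innovations.}
Write $f=\hat f_{n_0}+\sigma Z$, with $Z$ independent of $\sigma$. Since $\nu>2$, $Z$ is a centered Gaussian element of $C^2(\Omega)$, and $\|Z\|$ has all moments. By \eqref{eq:post}, $\EE\sigma^2<\infty$ and $1/\sigma$ has all moments. Under $\PP_\sigma$ and any policy, the variables
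\[
\xi_n=\frac{y_n-\hat f_{n-1}(x_n)}{\sigma s_{n-1}(x_n)},\qquad n>n_0,
\]
are standard normal, and $\xi_n$ is independent of $\cD_{n-1}$. The kriging update gives
\begin{equation}\label{eq:innov}
Q_n=Q_{n_0}+\sigma^2\sum_{n_0<i\le n}\xi_i^2,\qquad|\hat f_n(x)-\hat f_{n-1}(x)|\le\sigma|\xi_n|s_{n-1}(x).
\end{equation}
Let $R_n$ be the event $\{n/2\le\sum_{n_0<i\le n}\xi_i^2\le2n\}$. Then $\PP_\sigma(R_n^c)\le Ce^{-n/C}$. Doob's inequality for $\hat f_n=\EE_\sigma[f\mid\cD_n]$ and the strong law show that, for each $\sigma$ and uniformly over policies,
\begin{equation}\label{eq:tight}
\lim_{M\to\infty}\PP_\sigma\Big\{\sup_n\|\hat f_n\|\le M,\ \ \inf_nQ_n/n\ge1/M\Big\}=1 .
\end{equation}

\paragraph{Local approximation.}
The next two lemmas are deterministic.

\begin{lemma}\label{lem:width}
There is an integer $m_0$ with the following property. For every cube $B\subset\Omega$ of side $h$ and every integer $m\ge1$, the set $\{K_x:x\in B\}$ lies within distance $Ch^\nu m^{-\gamma}$ of a subspace of $\cH$ of dimension at most $m_0m$.
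\end{lemma}
\begin{proof}
Consider the radial case. The Bramble--Hilbert lemma of real order \citep{dupont} and the Sobolev embedding give a bounded linear map $P_B$ into polynomials of degree less than $\nu+d/2$, such that $\sup_B|g-P_Bg|\le Ch^\nu\|g\|_\cH$. The functionals $g\mapsto(P_Bg)(x)$ span a space of bounded dimension. This proves the case $m=1$. Dividing $B$ into $\lfloor m^{1/d}\rfloor^d$ equal cubes gives the error $Ch^\nu m^{-\nu/d}$.

In the separable case, $K_x$ is a tensor product of univariate kernel sections. By the case $d=1$, each factor has nested approximating spaces $V_0\subset V_1\subset\cdots$, with $\dim V_l\le C2^l$ and error $Ch^\nu2^{-\nu l}$. Its component in $V_0$ has norm at most one. For $l\ge1$, its component in $V_l\ominus V_{l-1}$ has norm at most $Ch^\nu2^{-\nu l}$. Expand the product and keep the terms with $l_1+\cdots+l_d\le l$. These lie in a space of dimension at most $C2^l(l+1)^{d-1}$. Every omitted term has some $l_j\ge1$, so the omitted terms have total norm at most $Ch^\nu2^{-\nu l}(l+1)^{d-1}$. Take the largest $l$ with $2^l(l+1)^{d-1}\le m$, and use $\gamma<\nu$.
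\end{proof}

The following determinant argument is in the spirit of \cite{devore}. Global bounds of this type were applied to EI by \cite{petit}. Here we need the dependence on the size of the cube.

\begin{lemma}\label{lem:det}
Let $z_1,\ldots,z_J$ lie in a cube in $\Omega$ of side $h$. If each $K_{z_i}$ is at distance at least $v>0$ from the span of its predecessors, then $J\le C+C(h^\mu/v)^{1/\gamma}$.
\end{lemma}
\begin{proof}
Let $\lambda_1\ge\cdots\ge\lambda_J$ be the eigenvalues of the Gram matrix. Each is at most $J$, and their product is at least $v^{2J}$. Lemma~\ref{lem:width} gives $\sum_{i>m_0m}\lambda_i\le CJh^{2\nu}m^{-2\gamma}$. Hence $\lambda_i\le CJh^{2\nu}i^{-2\gamma-1}$ for $i\ge2m_0$. Using $J!\ge(J/e)^J$, we obtain
\[
v^{2J}\le(CJ^{-2\gamma})^Jh^{2\nu(J-2m_0)} .
\]
Once $J$ is so large that $\nu(1-2m_0/J)\ge\mu$, this implies $v\le Ch^\mu J^{-\gamma}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}\label{app:cert}

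First condition on $\cD_n$ and $\sigma$. Write $\EE'$ for this conditional expectation, and put $e_n(\sigma)=\max_x\EE'(y_n^*-f(x))_+$. Let $G_0\subset\Omega$ be a $c$-net with at most $Cc^{-d}$ points. Summing over $G_0$ gives
\begin{equation}\label{eq:lattice}
\EE'r_n\le Cc^{-d}e_n(\sigma)+Cc\,\EE'\|f\| .
\end{equation}
We next replace $c^{-d}$ by $n^{d_*}L^C$.

\emph{Step 1: grouping.} Let $G=\{x\in G_0:\rho_n(x)\ge c\}$. Then $G\cup\Gamma_n$ is a $2c$-net. Put $\delta=L^{-2}$. For each of the $O(L)$ dyadic numbers $h\in[c/2,1]$, the set $\{h\le\rho_n<2h\}$ is covered by $Cn^{d_*}\delta^{-d}$ cubes in $\Omega$ of side $\delta h$. Consider the points of this set in one such cube. By Lemma~\ref{lem:width} and \eqref{eq:slow}, their unit vectors $u_n(x)/s_n(x)$ lie within $C\delta^\nu\le\delta/8$ of a subspace of dimension at most $m_0$. They can therefore be split into $(C/\delta)^{m_0}$ groups of diameter at most $\delta$. On $G$ we have $c^\nu/C\le s_n\le C$, so a further split into $O(L)$ parts makes $s_n$ vary by a factor of at most two. In total, $G$ is partitioned into at most $Cn^{d_*}L^C$ groups.

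\emph{Step 2: one group.} Put
\[
X(x)=\frac{\hat f_n(x)-f(x)}{\sigma s_n(x)},\qquad z(x)=\frac{\hat f_n(x)-y_n^*}{\sigma s_n(x)},
\]
and let $x_0$ minimize $z$ on the group. For every $x$ in the group,
\[
(y_n^*-f(x))_+\le2\sigma s_n(x_0)\big(X(x_0)-z(x_0)+L^{-1}\big)_++C\sigma\big(X(x)-X(x_0)-L^{-1}\big)_+ .
\]
The centered normal variable $X(x)-X(x_0)$ has standard deviation at most $L^{-2}$. The last term thus has mean at most $C\sigma e^{-L^2/2}$. The function $\psi(z)=\EE(\xi-z)_+$ satisfies $|\psi'(z)|\le C(1+z_+)\psi(z)$. Treating $z\le L$ and $z>L$ separately, we get $\psi(z-L^{-1})\le C\psi(z)+Ce^{-L^2/2}$. The first term on the right, which does not depend on $x$, therefore has mean at most $Ce_n(\sigma)+C\sigma e^{-L^2/2}$.

Sum the first term over the groups and the last term over $G$, and add the improvements at the points of $\Gamma_n$. Since $c^{-d}e^{-L^2/2}\le Cc$, combining the result with \eqref{eq:lattice} gives
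\begin{equation}\label{eq:condcert}
\EE'r_n\le CL^C\min(n^{d_*},c^{-d})\,e_n(\sigma)+Cc\,(\sigma+\EE'\|f\|).
\end{equation}

\emph{Step 3: integrating out $\sigma$.} Let $S_n(t)=\PP(\sigma\ge t\mid\cD_n)$. Gaussian expected improvement increases with the scale, so $e_n(t)S_n(t)\le\bar e_n$ for all $t$. The variable $U=S_\tau(\sigma)$ is uniform on $(0,1)$ given $\cD_\tau$. On $\{U>c^2\}$, use \eqref{eq:condcert} with $e_\tau(\sigma)\le\bar e_\tau/U$, and note that $\int_{c^2}^1du/u=2L$. The event $\{U\le c^2\}$ contributes at most $c(\EE r_\tau^2)^{1/2}\le Cc$, by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

Choose $x$ with $s_n(x)\ge n^{-\alpha}/C$, and put $z=2\|\hat f_n\|/(\bar\sigma_ns_n(x))$. If the Student variable in \eqref{eq:post} lies in $[-z-2,-z-1]$, the improvement at $x$ is at least $\bar\sigma_ns_n(x)$. Bounding its density from below on this interval gives
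\begin{equation}\label{eq:elow}
\bar e_n\ge\frac{\bar\sigma_nn^{-\alpha}}{C}\left\{1+\frac{C}{k_n}\left(1+\frac{n^{2\alpha}\|\hat f_n\|^2}{\bar\sigma_n^2}\right)\right\}^{-(k_n+1)/2}.
\end{equation}

At the price of one more evaluation, we may assume that the policy evaluates $\hat x$. Then $\EE\bar e_\tau\le\EE r_\tau\le\epsilon$, by \eqref{eq:ebar}. Let $N=\lfloor(1-\eta)T(\epsilon)\rfloor+1$. For fixed $M$, define
\[
E=\{\tau\le N,\ \|\hat f_\tau\|\le M,\ Q_\tau/\tau\ge1/M\}.
\]
On $E$, inequality \eqref{eq:elow} gives, for small $\epsilon$,
\[
\bar e_\tau\ge\exp\{-(\alpha-1/2)N\log N-C_MN\}\ge\epsilon^{1-\eta/2}.
\]
Hence $\PP(E)\le\epsilon^{\eta/2}$.

On events determined by $\cD_n$, the likelihood ratio $d\PP_\sigma/d\PP$ is the ratio of the posterior densities of the variance at times $n$ and $n_0$, evaluated at $\sigma^2$. An inverse-Gamma density with shape $A$ is at most $\sqrt A/\sigma^2$ at $\sigma^2$, whatever its scale. Therefore $\PP_\sigma(E)\le C_\sigma\sqrt N\epsilon^{\eta/2}\to0$. Letting $M\to\infty$ and using \eqref{eq:tight} proves the claim for $\PP_\sigma$. The claim for $\PP$ follows by dominated convergence along any sequence of policies. \qed

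\subsection{Proof of Theorem \ref{thm:hei}}\label{app:hei}

We treat Student and Gaussian criteria together. Let $A_n$ be either $\HEI_n$, with scale $\omega_n=\tilde\sigma_n$, or Gaussian EI with some scale $\omega_n>0$. Let $x_{n+1}$ maximize $A_n$, and put $e_n=A_n(x_{n+1})$. Then
\begin{equation}\label{eq:sand}
(I_n)_+\le\EE_\xi(I_n+\omega_ns_n\xi)_+\le A_n\le(I_n)_++\omega_ns_n .
\end{equation}
The middle inequality follows from Jensen's inequality, because $t_k$ is distributed as $\xi$ times an independent positive variable with mean at least one. The last one uses $\EE(t_k)_+\le1$ for $k\ge3$.

For $z\ge0$ and $k\ge3$, direct integration gives $\EE(t_k-z)_+\le\EE[t_k;t_k>z]\le(1+z^2/k)^{-(k-1)/2}$. Similarly, $\EE(\xi-z)_+\le e^{-z^2/2}$. Using $e^t-1\le\min(1,t)e^t$, we conclude that for $\ell>0$,
\begin{equation}\label{eq:gap}
A_n(x)\ge e^{-\ell}\omega_ns_n(x)>0\quad\Longrightarrow\quad\hat f_n(x)-y_n^*\le\zeta\,\omega_ns_n(x).
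\end{equation}
Here $\zeta=\min(\sqrt{k_n},\sqrt{3\ell})\,e^{\ell/(k_n-1)}$ for HEI, and $\zeta=\sqrt{2\ell}$ for a Gaussian criterion.

The proof requires five lemmas. The first shows that a large criterion value must come with large uncertainty at one of two consecutive queries. It allows the model to be refitted between the two steps.

\begin{lemma}\label{lem:two}
For $i=n-1,n$, let $g_i$ interpolate $\cD_i$, and let $x_{i+1}$ maximize a function $A_i$, with maximum $e_i$. Suppose that
\[
(y_i^*-g_i)_+\le A_i\le(y_i^*-g_i)_++Ds_i,\qquad g_i(x_{i+1})-y_i^*\le D's_i(x_{i+1}),
\]
and that $|g_n-g_{n-1}|\le Ds_{n-1}$ pointwise, where $D,D'\ge0$. Put $v=\max\{s_{n-1}(x_n),s_{n-1}(x_{n+1})\}$. Then $e_n\le4Dv$, and $g_n(z)-y_n^*\le(D+D')v$ for $z\in\{x_n,x_{n+1}\}$.
\end{lemma}
\begin{proof}
Since $y_n=g_n(x_n)$,
\[
y_{n-1}^*-y_n^*=(y_{n-1}^*-y_n)_+\ge(y_{n-1}^*-g_{n-1}(x_n))_+-Dv\ge e_{n-1}-2Dv .
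\]
Also, $y_{n-1}^*-g_n(x_{n+1})\le A_{n-1}(x_{n+1})+Dv\le e_{n-1}+Dv$. Subtracting gives $y_n^*-g_n(x_{n+1})\le3Dv$, and so $e_n\le4Dv$. The second claim is immediate for $x_{n+1}$. For $x_n$, use $y_n-y_n^*=(y_n-y_{n-1}^*)_+\le(D+D')v$.
\end{proof}

The second lemma bounds the gradient at a point whose predicted value is not far above the incumbent. Let $J_h(x)=\{j:h\le x_j\le1-h\}$, and let $\mathbf e_j$ be the $j$th coordinate vector.

\begin{lemma}\label{lem:grad}
Let $F$ be a Gaussian field with mean $g\in C^2(\Omega)$ and covariance $\omega^2\langle u_n(x),u_n(z)\rangle$. Suppose that $\EE(y-F(z))_+\le e$ for all $z\in\Omega$. Then, for $t>0$ and $j\in J_t(x)$,
\[
|\partial_jg(x)|+\omega|\partial_ju_n(x)|_\theta\le C\left\{\frac{e+(g(x)-y)_++\omega s_n(x)}{t}+t(\omega+\|g\|)\right\}.
\]
\end{lemma}
\begin{proof}
Write $F(x\pm t\mathbf e_j)=F(x)\pm t\partial_jF(x)+\varrho_\pm$, where $\EE|\varrho_\pm|\le Ct^2(\omega+\|g\|)$. Then
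\[
(\mp t\partial_jF(x))_+\le(y-F(x\pm t\mathbf e_j))_++(F(x)-y)_++|\varrho_\pm| .
\]
Add the two inequalities and take expectations. Finally, a normal variable $X$ satisfies $|\EE X|+\mathrm{sd}(X)\le3\EE|X|$.
\end{proof}

Let $K_0$ be a sufficiently large constant, depending only on the constant in Lemma~\ref{lem:grad}. Call $x$ \emph{$h$-critical} if
\[
|\partial_jf(x)|\le4dK_0\,h\,(\sigma+\|f\|)\qquad\text{for all }j\in J_h(x).
\]
For dyadic $h\le1$, let $\cN(h)$ be the number of closed dyadic cubes in $\Omega$ of side $h$ that contain an $h$-critical point. Put $M_\sigma=\sup_h\EE_\sigma\cN(h)$, so that $M_\sigma\ge1$. The third lemma is a discrete form of the Kac--Rice bound \citep[see][]{azais}.

\begin{lemma}\label{lem:crit}
For all dyadic $h\le1$, we have $\EE_\sigma[\cN(h)(1+\|Z\|)^d]\le C(1+1/\sigma)^d$.
\end{lemma}
\begin{proof}
For every $z\in\Omega$, some element of $\cH_{n_0}$ has any prescribed gradient at $z$: multiply an affine function vanishing at $z$ by a cutoff. Thus $\mathrm{Cov}(\nabla Z(z))$ is positive definite. By compactness, its eigenvalues lie in $[1/C,C]$.

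Let $z$ be the center of a cube. Put $J=J_{2h}(z)$, $V=(\partial_jZ(z))_{j\in J}$ and $A=1+1/\sigma$. If the cube contains an $h$-critical point $x$, then $J\subset J_h(x)$, and so
\[
|V+w|\le Ch(A+\|Z\|),\qquad w=\sigma^{-1}(\partial_j\hat f_{n_0}(z))_{j\in J}.
\]
Gaussian regression gives $Z=Z'+\varphi^\top V$. Here $Z'$ is independent of $V$, the deterministic functions $\varphi_j$ satisfy $\|\varphi_j\|\le C$, and each moment of $\|Z'\|$ is bounded uniformly in $z$ and $J$. On the shell $i\le|V|<i+1$, the density of $V$ is at most $Ce^{-i^2/C}$, and the displayed event confines $V$ to a ball of radius $Ch(A+\|Z'\|+i)$. The cube therefore contributes at most
\[
Ch^{|J|}\sum_{i\ge0}e^{-i^2/C}\,\EE\big[(A+\|Z'\|+i)^d(1+\|Z'\|+i)^d\big]\le CA^dh^{|J|}.
\]
For each $l\le d$, at most $Ch^{-l}$ cubes have $|J|=l$.
\end{proof}

The fourth lemma counts queries that are likely to be critical.

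\begin{lemma}\label{lem:count}
Fix $\sigma$, $\Lambda\ge1$ and $\ell\ge2$. For $n>n_0$, let the event $E_n$ and the point $z_n\in\{x_n,x_{n+1}\}$ be determined by $\cD_n$, and put $v_n=s_{n-1}(z_n)$. Suppose that on $E_n$ we have $\Lambda v_n\ge e^{-\ell}$ and
\begin{equation}\label{eq:hyp}
\EE_\sigma\big[|\partial_jf(z_n)|\bigm|\cD_n\big]\le K_0h(\sigma+\|\hat f_n\|)\quad\text{whenever }h^2\ge\Lambda v_n\text{ and }j\in J_h(z_n).
\end{equation}
Then $\sum_n\PP_\sigma(E_n)\le CM_\sigma(\Lambda^{1/\gamma}+\log\ell)$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $2+2\delta<\mu$. Let $h_0=1$, and let $h_{i+1}$ be the largest power of $1/2$ strictly below $h_i^{1+\delta}$. Define the level of $n$ as the largest $i$ with $h_i^2\ge\Lambda v_n$, or as $0$ if there is none. On $E_n$ the level is at most $C\log\ell$. At level $i$ we have $v_n\ge h_i^{2+2\delta}/(4\Lambda)$.

Given $\cD_n$ and $\sigma$, the processes $f$ and $2\hat f_n-f$ have the same law. Hence $\|f\|\ge\|\hat f_n\|$ with conditional probability at least $1/2$. Together with \eqref{eq:hyp} and Markov's inequality, this shows that on $E_n$ and at level $i\ge1$, the point $z_n$ is $h_i$-critical with conditional probability at least $1/4$. Every point is $h_0$-critical. So $\sum_n\PP_\sigma(E_n)$ is at most four times the expected number of $n$ for which $E_n$ holds and $z_n$ is critical at its level.

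Sort these indices by their level $i$, by a cube counted in $\cN(h_i)$ that contains $z_n$, and by parity. If $n<n'$ are in the same class, then $n+1\le n'-1$, so $z_n$ belongs to the design at time $n'-1$. By \eqref{eq:dist} and Lemma~\ref{lem:det}, the class has at most
\[
C+C\big(\Lambda h_i^{\mu-2-2\delta}\big)^{1/\gamma}
\]
members. Multiply by $2\cN(h_i)$, take expectations, and sum over the $O(\log\ell)$ levels.
\end{proof}

The fifth lemma combines the preceding four. Put $\bar y=\max_{i\le n_0}|y_i|$, which is positive because $Q_{n_0}>0$.

\begin{lemma}\label{lem:main}
Use the true $\theta$, and let $\tau$ be a stopping time such that $e_n>c$ for $n_0\le n<\tau$. Fix $\sigma$, $W\ge1$ and $N>n_0$. Suppose that $\sigma/2\le\omega_n\le W\sigma$ on $R_n$ for all $n\ge N$. Put $\ell=L+\log(1+W\sigma)+C_0$, where $C_0$ is a large constant. Let $\zeta=\sqrt{3\ell}\,e^{\ell/(k_N-1)}$ for HEI, and $\zeta=\sqrt{2\ell}$ for a Gaussian criterion. Then
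\[
\EE_\sigma(\tau-N)_+\le CM_\sigma\left\{\left(\frac{\zeta W\sigma}{\sigma+\bar y}\right)^{1/\gamma}+\log\ell\right\}.
\]
\end{lemma}
\begin{proof}
For $n>N$, let $E_n=\{n<\tau\}\cap R_{n-1}\cap R_n\cap\{|\xi_n|\le2\}$. Let $z_n$ be whichever of $x_n,x_{n+1}$ has the larger value of $s_{n-1}$. By \eqref{eq:innov}, \eqref{eq:sand} and \eqref{eq:gap}, Lemma~\ref{lem:two} applies on $E_n$ with $D=2W\sigma$ and $D'=\zeta W\sigma$. It gives
\[
c<e_n\le8W\sigma v_n,\qquad\hat f_n(z_n)-y_n^*\le(\zeta+2)W\sigma v_n .
\]
In particular, $v_n\ge e^{-\ell}$. By \eqref{eq:sand} and $\omega_n\ge\sigma/2$, Lemma~\ref{lem:grad} applies with $g=\hat f_n$, $\omega=\sigma/2$, $y=y_n^*$, $e=e_n$ and $t=h$. For $j\in J_h(z_n)$, it yields
\[
\EE_\sigma\big[|\partial_jf(z_n)|\bigm|\cD_n\big]\le\frac{K_0}{2}\left\{\frac{\zeta W\sigma v_n}{h}+h(\sigma+\|\hat f_n\|)\right\},
\]
provided $K_0$ is large enough. Since $\|\hat f_n\|\ge\bar y$, condition \eqref{eq:hyp} holds with $\Lambda=1+\zeta W\sigma/(\sigma+\bar y)$.

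It remains to account for the excluded steps. The variable $\xi_n$ is independent of $\{n-1<\tau\}$, and $\PP(|\xi|>2)<1/20$. Thus
\[
\PP_\sigma(n<\tau)\le\PP_\sigma(E_n)+Ce^{-n/C}+\tfrac1{20}\PP_\sigma(n-1<\tau).
\]
Sum over $N<n\le N'$, absorb the last term into the left side, and let $N'\to\infty$. This gives $\EE_\sigma(\tau-N)_+\le C+C\sum_n\PP_\sigma(E_n)$, and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hei}]
By \eqref{eq:innov}, HEI satisfies the hypothesis of Lemma~\ref{lem:main} with $W=C(1+1/\sigma)$, for all $N$ beyond a constant. Then $W\sigma/(\sigma+\bar y)\le C$ and $\ell\le L+\log(1+\sigma)+C$. Also, $M_\sigma\le C(1+1/\sigma)^d$ by Lemma~\ref{lem:crit}. We may integrate over $\sigma$, because $1/\sigma$ has all moments, $\EE\sigma^2<\infty$ and $\gamma(k_N-1)>1$. For any stopping time $\tau'$ such that $e_n>c$ whenever $n<\tau'$, we obtain
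\begin{equation}\label{eq:key}
\EE(\tau'-N)_+\le C\big(\sqrt L\,e^{L/(k_N-1)}\big)^{1/\gamma}.
\end{equation}

Fix $\eta>0$ and take $N=\lceil(1+\eta)T(c)\rceil$. Then
\begin{equation}\label{eq:expo}
\sqrt L\,e^{L/(k_N-1)}=L^{\alpha_\eta+o(1)},\qquad\alpha_\eta=\frac12+\frac{\alpha-1/2}{1+\eta}<\alpha .
\end{equation}
Choose $\gamma\in(\alpha_\eta,\alpha)$. The right side of \eqref{eq:key} is then $o(T(c))$. In the radial case, take $\tau'=\tau$. In the separable case, take $\tau'=\min(\tau,\lceil L\rceil)$. A second use of \eqref{eq:key}, with $c^{d+1}$ in place of $c$ and $\lceil L\rceil$ in place of $N$, gives $\EE(\tau-\lceil L\rceil)_+\le CL^{1/(2\gamma)}=o(T(c))$. In both cases,
\begin{equation}\label{eq:over}
\EE\big(\tau-(1+\eta)T(c)\big)_+=o(T(c)).
\end{equation}

Since $\tilde\sigma_n\ge\bar\sigma_n$, we have $\bar e_\tau\le c_\tau$. The expectation in Proposition~\ref{prop:cert} is thus at most $c\,\EE\tau$ in the radial case, and at most $cL^d$ in the separable case. Hence $\EE r_\tau\le CcL^C$.

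Now $T(CcL^C)\sim T(c)$. Theorem~\ref{thm:low} and \eqref{eq:over} therefore give both limits for $\tau$. Taking $c=\epsilon\exp\{-\sqrt{\log(1/\epsilon)}\}$ shows that $N^*(\epsilon)\le(1+o(1))T(\epsilon)$, and Theorem~\ref{thm:low} gives the reverse inequality. The last assertion follows from $N^*(CcL^C)\le N^*(\EE r_\tau)\le\EE\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:map}}\label{app:map}

Let $g_n$, $s_n'$, $u_n'$, $Q_n'$, $\omega_n'$ and $A_n'$ be the versions of $\hat f_n$, $s_n$, $u_n$, $Q_n$, $\tilde\sigma_n$ and $\HEI_n$ computed with $\tilde\theta_n$. Put $e_n=\max_xA_n'(x)$. The symbols $\hat f_n$, $s_n$, $u_n$, $Q_n$, $\tilde\sigma_n$ and $\HEI_n$ still refer to the true $\theta$. Constants may depend on $\Theta$.

\emph{Step 1: comparing the two models.} The seminorms indexed by $\Theta$ are uniformly equivalent. By the variational formulas, $s_n'\asymp s_n$, $Q_n'\asymp Q_n$ and $|\partial_ju_n'|_{\tilde\theta_n}\asymp|\partial_ju_n|_\theta$. The differences $g_n-\hat f_n\in\cH_n$, $g_n-g_{n-1}\in\cH_{n-1}$ and $g_n-\hat f_{n_0}\in\cH_{n_0}$ all have seminorm at most $C\sqrt{Q_n}$. Hence, pointwise,
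\begin{equation}\label{eq:shift}
\begin{aligned}
|g_n-\hat f_n|&\le C\sqrt{Q_n}\,s_n,&\qquad|\partial_j(g_n-\hat f_n)|&\le C\sqrt{Q_n}\,|\partial_ju_n|_\theta,\\
|g_n-g_{n-1}|&\le C\sqrt{Q_n}\,s_{n-1},&\|g_n\|&\le C(1+\sqrt{Q_n}).
\end{aligned}
\end{equation}
At an unobserved point, both criteria use predictive densities proportional to $w^{-1}\{1+(y-m)^2/w^2\}^{-(k_n+1)/2}$, with the same normalizing constant. For the true $\theta$, $w=(2b+2\kappa n+Q_n)^{1/2}s_n$. The two widths are comparable, and the two locations differ by at most $Cw$. The ratio of the densities is therefore at most $C^{k_n+1}$. So, for a constant $C_1$,
\begin{equation}\label{eq:transfer}
\HEI_n\le e^{C_1n}A_n' .
\end{equation}

\emph{Step 2: counting.} Fix $\sigma$, and allow constants to depend on it. Take $\gamma\in(2,\alpha)$ and a large integer $N$, and consider $N\le n\le2N$. On $R_n$ we have $Q_n\le CN$, $\omega_n'\asymp1$ and $\tilde\sigma_n\ge\sigma/2$. Put
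\[
\ell=L+2N\log\log(2N)+C,\qquad\zeta=\sqrt N(\log N)^3e^{L/(k_N-1)} .
\]
Call $n$ \emph{small} if $e_n\le e^{-C_1n}s_n(x_{n+1})$.

First let $E_n=\{n<\tau,\ n\text{ is small}\}\cap R_n$, with $z_n=x_{n+1}$ and $v_n=s_{n-1}(z_n)$. On $E_n$ we have $v_n\ge e_n\ge e^{-\ell}$, and \eqref{eq:transfer} gives $\max\HEI_n\le v_n$. Applying \eqref{eq:gap} to $A_n'$ and then using \eqref{eq:shift}, we get $\hat f_n(z_n)-y_n^*\le C\zeta v_n$. Lemma~\ref{lem:grad} for the true model, with $\omega=\sigma/2$ and $t=h$, now gives \eqref{eq:hyp} with $\Lambda=C\zeta$.

Next, for $N<n\le2N$, let
\[
E_n'=\{n<\tau,\ \text{neither $n-1$ nor $n$ is small}\}\cap R_{n-1}\cap R_n .
\]
Choose $z_n$ as in Lemma~\ref{lem:main}. On $E_n'$, implication \eqref{eq:gap} applies to $A_{n-1}'$ and $A_n'$ at their maximizers with $CN$ in place of $\ell$. Together with \eqref{eq:shift}, this verifies the hypotheses of Lemma~\ref{lem:two} with $D=D'=C\sqrt N$. Thus $e_n$ and $g_n(z_n)-y_n^*$ are at most $C\sqrt Nv_n$. Lemma~\ref{lem:grad} for the fitted model gives
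\[
|\partial_jg_n(z_n)|+|\partial_ju_n(z_n)|_\theta\le C\sqrt N\,(v_n/t+t),\qquad j\in J_t(z_n).
\]
By \eqref{eq:shift}, it follows that $\EE_\sigma[|\partial_jf(z_n)|\mid\cD_n]\le CN(v_n/t+t)$. Take $t=h/(C_2N)$, with $C_2$ large. Then \eqref{eq:hyp} holds with $\Lambda=(C_2N)^2$, and $\Lambda v_n\ge e_n\ge e^{-\ell}$.

Suppose that $R_N,\ldots,R_{2N}$ all hold. Then for each $n\in(N,2N]$ with $n<\tau$, one of $E_{n-1}$, $E_n$ and $E_n'$ occurs. Two applications of Lemma~\ref{lem:count} give, for $0<\eta\le1$,
\begin{equation}\label{eq:mapcount}
\PP_\sigma\{\tau>(1+\eta)N\}\le Ce^{-N/C}+\frac{C\big(\zeta^{1/\gamma}+N^{2/\gamma}+\log\ell\big)}{\lfloor\eta N\rfloor}.
\end{equation}

\emph{Step 3: conclusion.} For fixed $c$, the right side of \eqref{eq:mapcount} tends to zero as $N\to\infty$. Hence $\tau<\infty$ almost surely. Now take $N=\lceil(1+\eta)T(c)\rceil$ and $\max(2,\alpha_\eta)<\gamma<\alpha$. By \eqref{eq:expo}, the right side tends to zero as $c\to0$. Dominated convergence over $\sigma$ gives $\PP\{\tau>(1+\eta)N\}\to0$.

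The constant in \eqref{eq:transfer} does not depend on $\sigma$, so
\[
\bar e_\tau\le e^{C_1\tau}c(\log\tau)^{-\tau}\le Cc\,\tau^{-d}.
\]
Proposition~\ref{prop:cert} gives $\EE r_\tau\le CcL^C$. Theorem~\ref{thm:low} then supplies the matching lower bound on $\tau$. \qed

\subsection{Proof of Theorem \ref{thm:ei}}\label{app:ei}

Here $A_n=\EI_n$ and $\omega_n=\hat\sigma_n$. For large $M$, the event in \eqref{eq:tight} has $\PP$-probability at least $1/2$. On this event, the argument for \eqref{eq:elow} with a normal density gives $e_n\ge\exp(-Cn^{2\alpha})$ for all $n$. Hence $\tau\ge(L/C)^{1/(2\alpha)}$ there, which proves the first bound. We prove the second bound in three steps.

\emph{Step 1: a nondegenerate reference function.} Consider the polynomials of degree at most $2n_0+1$ that interpolate $\cD_{n_0}$. Their gradient at any one point can be prescribed freely. By the parametric form of Sard's theorem, one of them, say $g$, has the following property. On each closed face $F$ of $\Omega$ of positive dimension, including $\Omega$ itself, the Hessian along $F$ is invertible at every zero of the tangential gradient $\nabla_Fg$.

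These zeros are finite in number. Hence there is $\delta_0>0$ such that, whenever $\|f-g\|\le\delta_0$, the map $\nabla_Ff$ is uniformly bi-Lipschitz on fixed neighborhoods of the zeros, and is uniformly bounded away from zero elsewhere on $F$. Suppose also that $\sigma\le1$. An $h$-critical point $x$ is within distance $h$ of a face whose free coordinates are $J_h(x)$. Its projection onto that face is either a vertex or a point with $|\nabla_Ff|\le Ch$. It follows that
\begin{equation}\label{eq:morse}
\sup_h\cN(h)\le C\qquad\text{whenever }\|f-g\|\le\delta_0\text{ and }\sigma\le1 .
\end{equation}

\emph{Step 2: the predictor can come close to $g$.} Lemma~\ref{lem:main}, with $W=C(1+1/\sigma)$, shows that the procedure stops almost surely for every $c$. Thus $\inf_ne_n=0$ almost surely. If the infinite design missed an open ball, \eqref{eq:slow} and \eqref{eq:tight} would bound $\EI_n$ away from zero at its center. The design is therefore almost surely dense.

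The martingale $\hat f_n=\EE_\sigma[f\mid\cD_n]$ converges almost surely in $C^2(\Omega)$. Its limit agrees with $f$ on a dense set, and so equals $f$. Moreover, $g-\hat f_{n_0}$ belongs to $\cH_{n_0}$, the Cameron--Martin space of $Z$. Hence $\PP\{\|f-g\|<\delta_0/4\}>0$. It follows that, for some fixed $n_1$, the event
\[
E=\{\|\hat f_{n_1}-g\|\le\delta_0/2\}
\]
has positive probability. Neither $n_1$ nor $E$ depends on $c$.

\emph{Step 3: runs that stop early.} Condition on a history $\cD_{n_1}$ in $E$, and take $c$ so small that $\tau\ge n_1$. Treat this history as the initial data, so that all constants may depend on it. Now $f=\hat f_{n_1}+\sigma Z$. For $\sigma\le1$, \eqref{eq:morse} and Lemma~\ref{lem:crit} give
\[
M_\sigma\le C+\sup_h\EE_\sigma\big[\cN(h);\ \sigma\|Z\|>\delta_0/2\big]\le C+C\sigma^d(1+1/\sigma)^d\le C .
\]
Let $N=\lceil L^{1/(2\gamma+1)}\rceil$. By \eqref{eq:post}, the event $\{1/N\le\sigma^2\le2/N\}$ has conditional probability at least $e^{-CN}$. For such $\sigma$ and $n\ge N$, \eqref{eq:innov} gives $\sigma/2\le\hat\sigma_n\le C\sigma$ on $R_n$. Lemma~\ref{lem:main}, now with $W=C$, yields
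\[
\EE_\sigma\tau\le N+C\big\{(L/N)^{1/(2\gamma)}+\log L\big\}\le CN .
\]
By Markov's inequality, there is an integer $n\le CN$ with $\PP(\tau\le n\mid\cD_{n_1})\ge e^{-CN}$.

For every history, $\bar\sigma_n^2\ge(1+Q_n)/(Cn)$ and $\|\hat f_n\|\le C(1+\sqrt{Q_n})$. So \eqref{eq:elow} gives $\bar e_n\ge e^{-Cn\log n}$. Since $r_\tau\ge r_n$ on $\{\tau\le n\}$, we obtain from \eqref{eq:ebar} that
\[
\EE[r_\tau\mid\cD_{n_1}]\ge\EE[\bar e_n;\ \tau\le n\mid\cD_{n_1}]\ge e^{-CN\log N}.
\]
Thus $e^{N\log^2N}\,\EE[r_\tau\mid\cD_{n_1}]\to\infty$ on $E$ as $c\to0$. By Fatou's lemma, $\EE r_\tau\ge e^{-N\log^2N}$ for small $c$. Since $\gamma<\alpha$ is arbitrary, the second bound follows.

Finally, $\EE r_\tau$ is positive and nondecreasing in $c$, so $c(\epsilon)\to0$ as $\epsilon\to0$. The second bound forces $L\ge\{\log(1/\epsilon)\}^{2\alpha+1-o(1)}$. Substituting this into the first bound and using Theorem~\ref{thm:hei} completes the proof. \qed

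\end{document}
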